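\documentclass{llncs}

\usepackage[algo2e,english,boxruled,noline,noend,linesnumbered]{algorithm2e}
\usepackage{amssymb,amsmath}

\newcommand{\cO}{{\cal O}}

\begin{document}

\title{Incremental UTVPI Satisfiability in Strongly Polynomial
Total Time $mn^{1+o(1)}$}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}
\maketitle

\begin{abstract}
Solvers for difference constraints and unit two-variable-per-inequality (UTVPI)
constraints must decide satisfiability each time a constraint is added. For $m$
constraints on $n$ variables, the best known bound that is independent of the
constants is $\cO(m+n\log n)$ time per constraint. In this paper we give a
deterministic algorithm that needs $n^{1+o(1)}$ amortized time per constraint,
for arbitrary constants, as long as no constraint is removed. It works over the
integers and over the rationals. Thus all $m$ incremental checks together cost
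as much as one run of the Bellman-Ford algorithm, up to a factor $n^{o(1)}$.
This is a polynomial improvement whenever $m\ge n^{1+\epsilon}$ for a fixed
$\epsilon>0$.
\end{abstract}

\section{Introduction}

A unit two-variable-per-inequality (UTVPI) constraint is an inequality
$ax+by\le d$ with $a,b\in\{-1,0,1\}$. The difference constraints $x-y\le d$ are
the best known special case. Constraint solvers and theorem provers meet such
constraints one at a time, and must notice at once when they become
unsatisfiable. We study the total cost of doing so for $m$ constraints on $n$
variables.

Jaffar~et~al.~\cite{JMSY} and Harvey and Stuckey~\cite{HS} maintain all the
consequences of the constraints, in $\cO(n^2)$ time per constraint. Lahiri and
Musuvathi~\cite{LM} reduce integer satisfiability to questions about negative
and zero weight cycles in a graph, and obtain a non-incremental test in
$\cO(nm)$ time. Negative cycles can be detected incrementally with one run of
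Dijkstra's algorithm per edge~\cite{FMN,RSJM,CM}. Schutt and Stuckey~\cite{SS}
combine the two approaches. They check satisfiability in $\cO(m+n\log n)$ time
per constraint, and the implication of $p$ further constraints in $\cO(p)$ extra
time. The $m$ satisfiability checks therefore cost $\cO(m^2+mn\log n)$ in total.
On dense systems this is $\cO(n^4)$, against $\cO(n^3)$ for a single check.

These algorithms are strongly polynomial: the number of operations does not
depend on the constants $d$. To our knowledge no better incremental bound of
this kind is known, even for difference constraints and even with amortization.
Karczmarz~\cite{K} obtains the same bound for more general updates, and current
propagators still rely on it~\cite{KDSS}. The faster algorithms for real weights
that began with Fineman~\cite{F} are not incremental.
Chen~et~al.~\cite{CKLMP} solve incremental thresholded minimum cost flow, and
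hence negative cycle detection, in $m^{1+o(1)}$ total time, but for polynomially
bounded integer weights. Their interior point method pays for the precision of
the weights.

In this paper we show that $m$ incremental satisfiability checks can be made
deterministically in total time $mn^{1+o(1)}$, whatever the constants are
(Theorem~\ref{thm:utvpi}). For dense systems this replaces $\cO(n^4)$ by
$n^{3+o(1)}$. The core is an algorithm that maintains the zero weight cycles of
a growing graph with real weights and detects its first negative cycle
(Theorem~\ref{thm:graph}). It only adds, subtracts and compares weights. For
integer constants of absolute value at most $W$ a part of the construction also
gives total time $(m+n)n^{o(1)}\log(2W)$.

The bounds are amortized and do not cover the removal of constraints. The
strongly polynomial bound gives no gain when $m=\cO(n)$, and the algorithm needs
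more than the linear space of~\cite{SS}. For implication we improve
on~\cite{SS} only when $p$ is small.

The algorithm is built from \emph{filters}. A filter looks at a few leading bits
of the weights and holds back the edges that are clearly on no light cycle. It
is cheap, but it may hold back just one edge, so that up to $m$ filters are
needed in series. The key is to measure the remaining work by the number $r$ of
edges that are far from tight in some solution. If two vertices are connected in
each of $2r+1$ edge-disjoint forests, then most of the forests predict their
difference in that solution, and the median prediction is accurate. So the graph
can be thinned to about $nr$ edges without knowing the solution. We then solve
the problem for $r$ by solving it twice for $r/2$, with filters in between. This
gives the recurrence $T(r)=2T(r/2)+rn^{1+o(1)}$.

Several ingredients are borrowed. Drawing exact conclusions from approximate
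solutions is the method of Tardos~\cite{T}. The forests are the connectivity
certificates of Nagamochi and Ibaraki~\cite{NI}. Splitting at a median weight
and contracting strongly connected components appear, for static graphs, in
Tarjan~\cite{Tarjan}. Our filters use the data structure of~\cite{CKLMP}. The new
part is the recursion on $r$, and the fact that it can run online without ever
undoing a decision.

\section{Preliminaries}

We consider directed graphs on a fixed set of $N\ge2$ vertices, and identify a
graph with its set $E$ of edges. An edge $e=(u,v,d)$ leads from $u$ to $v$ and
has real weight $w(e)=d$. Parallel edges are allowed. A \emph{closed walk} may
repeat vertices and edges, while a \emph{cycle} may not. We write $w(C)$ for the
weight of a closed walk $C$.

Adding, subtracting or comparing two weights costs one operation, as does an
operation on integers of $\cO(\log N)$ bits.

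\subsection{Difference constraints}

The edge $(u,v,d)$ represents the constraint $v-u\le d$. A set of such
constraints is satisfiable iff its graph has no negative cycle. A
\emph{potential} $\pi$ assigns a real number to each vertex. The \emph{slack} of
$e=(u,v,d)$ is
\[
s_\pi(e)=\pi(u)+d-\pi(v)\enspace.
\]
The weight of a closed walk equals the sum of its slacks, for every $\pi$.

\begin{definition}
A potential is \emph{$(r,t)$-tight} on $E$ if all its slacks on $E$ are at least
$-t$, and all but at most $r$ of them are at most $t$. The \emph{imbalance}
$\sigma(E)$ is the least $t\ge0$ for which $E$ has a $(0,t)$-tight potential.
\end{definition}

We estimate the imbalance of a growing set $E$ with a \emph{labelled forest}.
This is a spanning forest of $E$, ignoring directions, together with a potential
$b$ that has zero slack on the forest. When an edge joins two trees we shift $b$
on the smaller one. Hence $k$ edges are processed in $\cO(k+N\log N)$ time, and
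the slack of an edge never changes after its insertion. Let $R(E)$ be the
largest $|s_b(e)|$ over $e\in E$, or $0$ if $E$ is empty.

\begin{lemma}\label{lem:forest}
$\sigma(E)\le R(E)\le N\sigma(E)$. A closed walk $C$ in $E$ with at most $L$
edges has $|w(C)|\le L\,R(E)$.
\end{lemma}

\begin{proof}
Only $R(E)\le N\sigma(E)$ needs an argument. An edge $e$ outside the forest
closes an undirected cycle of at most $N$ edges. The signed sum of the slacks
around it is the same for every potential, and for $b$ it is $s_b(e)$.
\hfill$\Box$
\end{proof}

\subsection{UTVPI constraints}

Let $\phi$ be a set of UTVPI constraints with integer constants. Its
\emph{constraint graph} $G_\phi$ has vertices $x^+$ and $x^-$, standing for $x$
and $-x$, for each variable $x$. So $N=2n$. We write $-u$ for the other vertex of
the same variable. A constraint $v-u\le d$ on two variables gives the edges
$(u,v,d)$ and $(-v,-u,d)$. A bound $v\le d$ gives the edge $(-v,v,2d)$.

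\begin{lemma}[\cite{LM}]\label{lem:lm}
$\phi$ is satisfiable in $\mathbb{Q}$ iff $G_\phi$ has no negative cycle. In that
case $\phi$ is unsatisfiable in $\mathbb{Z}$ iff some closed walk of weight zero
visits vertices $u$ and $-u$, and its part from $u$ to $-u$ has odd weight.
\end{lemma}

\begin{example}
The constraints $x+y\le1$, $x-y\le0$, $-x-y\le-1$ and $y-x\le0$ give the cycle
$x^-\stackrel{1}{\to}y^+\stackrel{0}{\to}x^+\stackrel{-1}{\to}y^-
\stackrel{0}{\to}x^-$. It has weight zero and forces $2x=1$.
\end{example}

So we must find zero weight cycles exactly, as well as negative ones.

Until the proof of Theorem~\ref{thm:graph} we assume that the input has fewer
than $2^J$ edges, where $2^J=\cO(N^2)$ is known. We put
\[
M=100\cdot 2^JN^2\enspace.
\]
This number is polynomial in $N$. It bounds the number of edges of every graph
and closed walk that our algorithms examine.

\section{Chen et al.'s approach}

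Chen~et~al.\ keep a circulation and improve it by small steps. A
\emph{circulation} $\Delta$ gives each edge a real value, possibly negative, so
that flow is conserved at every vertex. Each edge has a \emph{length}
$\ell_e>0$ and a \emph{gradient} $\gamma_e$, and we write
$\|\Delta\|=\sum_e\ell_e|\Delta_e|$. We use their min-ratio cycle solver in the
following form.

\begin{theorem}[\cite{CKLMP}]\label{thm:solver}
Consider a graph with at most $k$ vertices and edges, in which $\ell_e$,
$1/\ell_e$ and $|\gamma_e|$ stay polynomially bounded in $k$. There is a
$\kappa=k^{-o(1)}\le1/2$ such that, given $\varepsilon=k^{-o(1)}$, a
deterministic data structure maintains a circulation $f$ under these operations:
\begin{itemize}
\item insert an edge with $f_e=0$, or change the length and gradient of an edge;
\item \emph{step}: either certify that $\gamma\cdot\Delta\ge-\|\Delta\|/2$ for
every circulation $\Delta$, or add to $f$ a circulation $\Delta$ with
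$\gamma\cdot\Delta=-\kappa\varepsilon$ and $\|\Delta\|\le\varepsilon$.
\end{itemize}
After a step it reports some edges with their flows, so that every $f_e$ is within
$\varepsilon/\ell_e$ of its value when $e$ was last inserted, changed or
reported. It reports $k^{o(1)}$ edges per added circulation, amortized, and $T$
operations take $(k+T)k^{o(1)}$ time.
\end{theorem}

They maintain strongly connected components by watching for edges whose flow
becomes large, and Liu~\cite{Liu} develops a related detection method for
shortest paths. The next lemma adapts the idea to light cycles. It is our only
use of Theorem~\ref{thm:solver}.

\begin{lemma}\label{lem:marker}
There is a deterministic algorithm, the \emph{marker}, that receives up to $M$
edges with integer weights $|a_e|\le2M^6$. After each edge it stops if there is a
negative cycle. Otherwise it extends a set of marked edges so that
\begin{enumerate}
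\item[(a)] every edge on a cycle of weight at most $3M$ is marked, and
\item[(b)] every marked edge is on a cycle of weight at most $2M^4$.
\end{enumerate}
Let $N\le k\le M^2$ be given. A sequence of markers, each discarded before the
next starts, that receive at most $k$ edges altogether takes $kN^{o(1)}$ time.
\end{lemma}

\begin{proof}
Loops are treated directly. For the other edges let $c_e=(a_e+1/M)/M^9$, so that
$M\sum_e|c_e|\le1$. Write $g_e=1+f_e$, and let $\bar g_e$ be its last reported
value, initially $1$. Define
\[
\psi(g)=\frac1g-1-\ln g,\qquad
\Phi(f)=\sum_e\bigl(c_ef_e+\psi(g_e)\bigr)\enspace.
\]
We apply Theorem~\ref{thm:solver} with $\varepsilon=\kappa/20$,
$\ell_e=-\psi'(\bar g_e)=1/\bar g_e+1/\bar g_e^2$ and $\gamma_e=c_e-\ell_e$.
(The estimates below leave room to round these to $\cO(\log M)$ bits.)

After each insertion we take steps, and update the reported edges, until we get
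a certificate. We then mark all edges with $\bar g_e\ge M^7$. Let $q$ be the
current number of edges and $B=\ln(2M^{10})+2$, so that $2B\le M$. We stop if a
reported $g_e$ is outside $[M^{-2},M^{12}]$, or if this marker has added more
than $2qB/(\kappa\varepsilon)$ circulations.

While a circulation is added, $|g_e-\bar g_e|\le2\varepsilon/\ell_e\le
2\varepsilon\bar g_e$. So $g_e$ stays positive and
$|\psi'(g_e)+\ell_e|\le5\varepsilon\ell_e$. Hence $\Phi$ falls by at least
$\kappa\varepsilon-5\varepsilon^2=3\kappa\varepsilon/4$. Insertions do not change
$\Phi$, so always $\Phi\le0$.

Suppose that there is no negative cycle. Decompose $f$ into undirected cycles
that follow the sign of $f$ on every edge. Since $f_e>-1$, the cycles that use
some edge backwards carry at most $M$ units in total. The others form a
circulation $f^+\ge0$ with $|f_e-f^+_e|\le M$ for all $e$. Thus
$|c\cdot f-c\cdot f^+|\le1$. As $a\cdot f^+\ge0$, we get
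\[
c\cdot f\ \ge\ M^{-10}\sum_e f^+_e-1\ \ge\ M^{-10}\sum_e g_e-2\enspace.
\]
Using $\ln g\le g/(2M^{10})+\ln(2M^{10})-1$, it follows that
\[
0\ \ge\ \Phi\ \ge\ \sum_e\Bigl(\frac{g_e}{2M^{10}}+\frac1{g_e}\Bigr)-qB\enspace.
\]
So neither stopping condition holds, and a certificate is reached. Moreover
$c\cdot f\le-\sum_e\psi(g_e)\le M(1+12\ln M)\le M^2-1$, which gives
$a\cdot f^+\le M^9\,c\cdot f^+\le M^{11}$. When $e$ is marked we have
$f^+_e\ge M^7/2$. Decompose $f^+$ into directed cycles. None is negative, so one
of those through $e$ has weight at most $2M^4$. This proves (b).

Conversely, suppose that a certificate is reached, and apply it to a directed
cycle $C$. It gives $\sum_{e\in C}c_e\ge\frac12\sum_{e\in C}\ell_e>0$. So the
integer $a(C)$ exceeds $-1$, and there is no negative cycle. If $C$ has an
unmarked edge $e$ then $\ell_e>M^{-7}$, and so $a(C)\ge M^2/2-1>3M$. This proves
(a).

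A sequence of markers shares one data structure, each marker using fresh
vertices. We discard a marker by setting its gradients to zero and ignoring its
reports. The restriction of $\Delta$ to the current marker is then a circulation
with the same $\gamma\cdot\Delta$ and no larger norm, so the analysis is
unchanged. The stopping rule limits the total number of steps, and hence of
reports, to $kN^{o(1)}$.
\hfill$\Box$
\end{proof}

If all weights are zero, the marker marks exactly the edges that lie on cycles.

\section{Incremental Filtering}\label{sec:filter}

We now return to real weights. All our building blocks have the same interface.

\begin{definition}
A \emph{selector} receives a growing set $E$ of edges and a non-decreasing
\emph{tolerance} $\xi\ge0$. It \emph{passes} some of the edges, on arrival or
later, and never takes one back. Let $A\subseteq E$ be the set of passed edges.
The selector is \emph{$L$-safe} if, after each input has been processed, $A$
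contains every closed walk in $E$ with at most $L$ edges and weight at most
$\xi$.
\end{definition}

Selectors are put \emph{in series} by giving them the same tolerance, and feeding
each one the edges passed by its predecessor. A series of $L$-safe selectors is
$L$-safe. We want a safe selector whose output has imbalance zero whenever the
input is satisfiable. The \emph{filter} makes a first step in this direction.

The filter keeps a labelled forest for $E$, and we write $\rho(e)$ for the slack
of $e$ under its potential. A first marker, with all weights zero, finds the
\emph{cyclic} edges, that is, those on a cycle of $E$. The filter also keeps a
\emph{scale} $\eta$, initially $0$. Each change of $\eta$ at least doubles it and
begins a new \emph{epoch}. Let $D=\lceil7\log_2M\rceil$. An edge that becomes
cyclic in epoch $i$ is \emph{recent} until epoch $i+D$ begins, and \emph{old}
from then on.

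Let $H$ be the graph of the recent edges, with every connected component of old
edges contracted. Its weights are $a_e=\lceil\rho(e)/\eta\rceil+1$, or $a_e=1$ if
$\eta=0$. When an edge arrives or the tolerance rises, the filter does the
following.
\begin{enumerate}
\item If $\max\{\xi,R(E)/M^6\}>\eta$, set $\eta$ to twice this maximum.
\item Give the new edge, if any, to the first marker.
\item Bring a second marker up to date on $H$, starting afresh in each epoch.
Whenever it stops, double $\eta$ and repeat this step.
\item Pass all old edges and all edges marked by the second marker.
\end{enumerate}
A rise of the tolerance is ignored while there is no recent edge. It is then
taken into account when the next edge arrives.

Step~1 ensures $|a_e|\le2M^6$. If we store $M^6\eta$ instead of $\eta$ and find
$a_e$ by binary search, then weights are only added, subtracted and compared.

\begin{lemma}\label{lem:filter}
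The filter is $M$-safe. If $t\ge\xi$ and all slacks of $\pi$ on $E$ are at least
$-t$, then every passed edge $e$ satisfies
\[
s_\pi(e)\le\sigma(E)/2+M^6t\enspace.
\]
On at most $k$ edges, where $N\le k\le M$, the filter takes $kN^{o(1)}$ time, not
counting rises of the tolerance that begin no epoch.
\end{lemma}

\begin{proof}
The old edges are the cyclic edges of an earlier version of $E$, so their
components are strongly connected. By step~1 and the choice of $D$, every old
edge has $|\rho(e)|\le M^6\eta/2^D\le\eta/M$.

Consider a closed walk with at most $M$ edges and weight at most $\xi$. Its edges
are cyclic, and the old ones have been passed. If it has a recent edge then
$\xi\le\eta$. Its recent edges then form a closed walk in $H$ whose values of
$\rho$ sum to at most $2\eta$, so its weight in $H$ is at most $2+2M\le3M$. After
step~3, $H$ has no negative cycle. Hence each of these edges is on a cycle of $H$
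of weight at most $3M$, and is passed. This proves safety.

A cycle $C$ of $H$ extends through the contracted components to a cycle $\hat C$
of $E$. The added old edges contribute at most $\eta$, and so
\begin{equation}\label{eq:lift}
w(\hat C)\le\eta\,a(C)\enspace.
\end{equation}
If the second marker stops, then by~(\ref{eq:lift}) $E$ has a cycle of weight at
most $-\eta$, and hence $\eta\le Mt$. Since $E$ and $\xi$ only grow,
Lemma~\ref{lem:forest} shows that every scale used so far satisfies
\[
\eta\le2\max\{\sigma(E)/M^5,\ Mt\}\enspace.
\]
An old edge is on a cycle of weight at most $\eta$. By~(\ref{eq:lift}) an edge
marked by the second marker is on a cycle of weight at most $2M^4\eta$. The other
slacks on such a cycle sum to at least $-Mt$. Therefore a passed edge has
\[
s_\pi(e)\le2M^4\eta+Mt\le4\sigma(E)/M+4M^5t+Mt\le\sigma(E)/2+M^6t\enspace.
\]

Each edge is recent in at most $D$ epochs, so the second markers receive at most
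$Dk$ edges altogether. An epoch ends only when an edge arrives or while some edge
is recent, so there are $\cO(Dk)$ epochs. The contractions are kept by
union-find. The time bound now follows from Lemma~\ref{lem:marker}.
\hfill$\Box$
\end{proof}

The potential $\pi$ itself shows that the output has imbalance at most
$\sigma(E)/2+M^6t$. Induction gives the following.

\begin{corollary}\label{cor:series}
Let $\pi$ and $t$ be as in Lemma~\ref{lem:filter}. Every edge passed by a series
of $h\ge1$ filters satisfies $s_\pi(e)\le\sigma(E)/2^h+2M^6t$.
\end{corollary}

For small integer weights a short series is enough. In general it is not.

\begin{example}\label{ex:dag}
Take an acyclic graph with $m/2$ edges of weight zero, each on a path from $u$ to
$v$. Add $m/2$ edges from $v$ to $u$ with weights $d_1>d_2>\cdots>0$, where the
ratios $d_i/d_{i+1}$ are huge. A filter whose heaviest edge has weight $d_i$
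cannot tell $d_{i+1}$ from zero, so it holds back only that edge. We need $m/2$
filters, and each of them receives the whole acyclic graph.
\end{example}

\section{Incremental Negative Cycle Detection}\label{sec:sieve}

Our main algorithm still uses about $m$ filters, but most of them receive only
about $N$ edges. It is a selector \textsc{Sieve}$_j$, defined recursively for
$0\le j\le J$. The selector \textsc{Sieve}$_0$ passes every edge at once. For
$j\ge1$ let $r=2^j-1$. Then \textsc{Sieve}$_j$ has three parts.

First, it has $2r+1$ edge-disjoint labelled forests $F_1,\ldots,F_{2r+1}$, with
potentials $b_1,\ldots,b_{2r+1}$. Their edges are the \emph{forest edges}. All
other input edges are \emph{inner edges}.

Second, it has a partition of the vertices into \emph{blocks}, initially
singletons, and a potential $b$. Each block has a \emph{root} $o$. Every other
vertex $z$ of the block is tied to $o$ by two artificial edges, the \emph{links}
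\[
(o,\,z,\,b(z)-b(o))\qquad\text{and}\qquad(z,\,o,\,b(o)-b(z))\enspace.
\]
Both ends of an inner edge $e$ are in one block. We only shift $b$ on whole
blocks, so $s_b(e)$ is fixed from the insertion of $e$ on. Let $\nu$ be the
largest of $0$ and the numbers $-s_b(e)$ for inner edges $e$.

Third, it has a \emph{pipeline}, which receives the set $E'$ of all forest edges
and links, with tolerance $\xi'=\xi+M\nu$. The pipeline is the series
\[
E'\ \xrightarrow{\ \textsc{Sieve}_{j-1}\ }\ A_1\
\xrightarrow{\ h\text{ filters}\ }\ A_2\
\xrightarrow{\ \textsc{Sieve}_{j-1}\ }\ A_3\enspace,
\]
where $h=\lceil\log_2(4M^{11(j-1)})\rceil=\cO(\log^2N)$. The two copies of
\textsc{Sieve}$_{j-1}$ are separate. A further labelled forest maintains
$R(A_3)$.

\begin{algorithm2e}[htb]
\caption{\textsc{Sieve}$_j$ for $j\ge1$ -- inserting an edge.}
\label{alg:sieve}
\KwIn{a new edge $e=(u,v,d)$ and the current tolerance $\xi$.}
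\KwOut{the edges that are newly passed.}
\If{$u$ and $v$ are in different blocks}{
  \eIf{$u$ and $v$ are in different trees of some $F_i$}{
    add $e$ to the first such forest, and to $E'$\;
  }{
    $\delta$ := the median of $b_i(v)-b_i(u)$ for $i=1,\ldots,2r+1$\;
    shift $b$ on the smaller of the two blocks so that $b(v)-b(u)=\delta$\;
    unite the blocks, keeping the root $o$ of the larger one\;
    add to $E'$ the links between $o$ and each vertex of the smaller one\;
  }
}
\If{$e$ is not a forest edge}{$\nu$ := $\max\{\nu,-s_b(e)\}$\;}
run the pipeline on the new edges of $E'$, with $\xi'=\xi+M\nu$\;
\nllabel{line:pipe}
pass all forest edges in $A_3$\;
pass all inner edges $e'$ with $s_b(e')\le\xi'+M\,R(A_3)$\;
\nllabel{line:inner}
\end{algorithm2e}

Algorithm~\ref{alg:sieve} shows an insertion. When the tolerance rises we execute
lines~\ref{line:pipe} to~\ref{line:inner} only. Links stay in $E'$ for ever, and
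the sieve that made them does not pass them.

\begin{example}
In Example~\ref{ex:dag} the sieves with small $j$ see only a few of the edges
from $v$ to $u$. Their few forests soon span any dense part of the acyclic graph.
That part then becomes a block, and the pipeline receives its links in place of
its remaining edges.
\end{example}

Correctness rests on two lemmas. The first holds however bad the medians are. Let
$L_j=2^{J-j}N$, so that $L_j\le M$.

\begin{lemma}\label{lem:safe}
\textsc{Sieve}$_j$ is $L_j$-safe.
\end{lemma}

\begin{proof}
This is clear for $j=0$. Let $j\ge1$. By induction and Lemma~\ref{lem:filter} the
pipeline is $L_{j-1}$-safe. Let $C$ be a closed walk in $E$ with at most $L_j$
edges and $w(C)\le\xi$. Replace each occurrence of an inner edge by at most two
links, through the root of its block. This gives a closed walk $C'$ in $E'$ with
at most $2L_j=L_{j-1}$ edges and
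\begin{equation}\label{eq:replace}
w(C')=w(C)-\sum s_b(e)\enspace,
\end{equation}
where the sum is over the replaced occurrences. Each term is at least $-\nu$, so
$w(C')\le\xi'$. Hence $C'$ lies in $A_3$, and the forest edges of $C$ are passed.

Lemma~\ref{lem:forest} now gives $w(C')\ge-M\,R(A_3)$. By~(\ref{eq:replace}),
every inner edge $e$ of $C$ has $s_b(e)\le\xi+M\nu+M\,R(A_3)$. So it is passed in
line~\ref{line:inner}.
\hfill$\Box$
\end{proof}

The second lemma says that \textsc{Sieve}$_j$ removes the effect of any $2^j-1$
large slacks, whatever their size. The potential in it is not known to the
algorithm, and may be chosen anew at each moment.

\begin{lemma}\label{lem:balance}
Let $E$, $\xi$ and $A$ be the input, tolerance and output of \textsc{Sieve}$_j$
after some input has been processed. If $t\ge\xi$ and $E$ has a
$(2^j-1,t)$-tight potential $\pi$, then $\sigma(A)\le M^{11j}t$.
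\end{lemma}

\begin{proof}
For $j=0$ this is the definition of $\sigma$. Let $j\ge1$, $r=2^j-1$,
$r'=2^{j-1}-1$ and $Q=M^{11(j-1)}$.

\emph{The blocks agree with $\pi$.} At least $r+1$ of the forests have
$|s_\pi|\le t$ on all their edges, now and therefore at all earlier times.
Consider a past union, caused by an edge from $u$ to $v$. These vertices were
connected in every forest. So at least $r+1$ of the $2r+1$ numbers
$b_i(v)-b_i(u)$ were within $Nt$ of $\pi(v)-\pi(u)$, and so was their median. The
edges that caused unions form a spanning tree of each block. Hence, for $y$ and
$z$ in one block,
\[
\bigl|(b(z)-b(y))-(\pi(z)-\pi(y))\bigr|\le N^2t\enspace.
\]
It follows that every link has $|s_\pi|\le N^2t$, and that
$\nu\le(N^2+1)t\le Mt$. Put $t'=2M^2t$. Then $\xi'\le t'$, and $\pi$ is
$(r,t')$-tight on $E'$.

\emph{At most $r'$ large slacks reach $A_2$.} Let $\lambda$ be the least number
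$\ge t'$ such that $\pi$ is $(r',\lambda)$-tight on $E'$. By induction
$\sigma(A_1)\le Q\lambda$. Put $t''=4M^6t'$. Since $2^h\ge4Q$,
Corollary~\ref{cor:series}, applied with $t'$, gives
\[
s_\pi(e)\le\lambda/4+t''/2\qquad\text{for all }e\in A_2\enspace.
\]
If $\lambda\le t''$, then all slacks on $A_2$ are at most $t''$. Otherwise they
are all less than $\lambda$. In that case $\lambda>t'$, so by its minimality at
least $r'+1$ edges of $E'$ have slack at least $\lambda$. None of them is in
$A_2$. Thus at most $r-(r'+1)=r'$ edges of $A_2$ have slack above $t'$. In both
cases $\pi$ is $(r',t'')$-tight on $A_2$. By induction
\[
\sigma(A_3)\le\tau,\qquad\text{where }\tau=Qt''=8M^8Qt\enspace.
\]

\emph{The output is nearly balanced.} Let $\pi'$ be $(0,\tau)$-tight on $A_3$.
Two opposite links form a cycle of weight zero, so by safety every link is in
$A_3$. For an inner edge $e$, the slack $s_{\pi'}(e)$ equals $s_b(e)$ plus the
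slacks under $\pi'$ of at most two links. If $e$ has been passed then
\[
-\nu\le s_b(e)\le\xi'+M\,R(A_3)\le t'+M^2\tau\enspace,
\]
because $\xi'$ and $R(A_3)$ never decrease. The passed forest edges are in $A_3$.
So on all of $A$ we have
$|s_{\pi'}|\le t'+(M^2+2)\tau\le8M^8(M^2+3)Qt\le M^{11}Qt$.
\hfill$\Box$
\end{proof}

\begin{lemma}\label{lem:time}
\textsc{Sieve}$_J$ with tolerance $0$ processes fewer than $2^J$ edges in
$2^JN^{1+o(1)}$ time.
\end{lemma}

\begin{proof}
A copy of \textsc{Sieve}$_j$ has fewer than $2^{j+1}N$ forest edges. A vertex is
in the smaller block of a union at most $\log_2N$ times, so there are at most
$2N\log_2N$ links. Hence every selector in its pipeline receives at most
\[
k_j=2^{j+1}N+2N\lceil\log_2N\rceil\le M
\]
edges. The copy itself receives at most $k_{j+1}$ edges if $j<J$, and fewer than
$2^J$ if $j=J$.

The trees of $F_{i+1}$ refine those of $F_i$ as a partition of the vertices, so
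the first suitable forest is found by binary search. There are fewer than $N$
medians, each of $\cO(2^j)$ numbers. The inner edges not yet passed are kept in a
heap ordered by $s_b$. By Lemma~\ref{lem:filter} the filters take
$hk_jN^{o(1)}$ time. So one copy costs $2^jN^{1+o(1)}$, including initialization
but excluding its two subsieves. There are $2^{J-j}$ copies for each of the
$\cO(\log N)$ values of $j$, which gives the bound.

It remains to account for rises of tolerances, which we cannot afford to send to
every selector. Call a rise \emph{effective} for a selector if it begins an epoch
or passes an inner edge somewhere within that selector. Other rises change
nothing. The effective values form a half-line, possibly empty, which each
selector stores. For a filter it is $(\eta,\infty)$ if there is a recent edge, and
empty otherwise. For a sieve it is the union of the half-lines of its $h+2$ stages,
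shifted by $-M\nu$, and the half-line that line~\ref{line:inner} gives for the
minimum of the heap. This is recomputed in polylogarithmic time on each visit.

We visit a selector, and tell it its current tolerance, only when it receives an
edge or an effective rise. A visit of the second kind is charged to an epoch or a
passed inner edge that it causes. Each of these is charged at most $J+1$ times,
and their number is covered by the bound above.
\hfill$\Box$
\end{proof}

\begin{theorem}\label{thm:graph}
Let $m\ge1$ edges with real weights be inserted into an empty graph on $N$
vertices. A deterministic algorithm reports the first insertion that creates a
negative cycle. Until then it maintains the set $Z$ of edges on zero weight
cycles, and a potential with zero slack on $Z$. Its total time is $mN^{1+o(1)}$,
and it only adds, subtracts and compares weights.

If the weights are integers of absolute value at most a given $W\ge1$, the same
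can be done in total time $(m+N)N^{o(1)}\log(2W)$.
\end{theorem}

\begin{proof}
Give the edges to \textsc{Sieve}$_J$ with tolerance $0$, and keep a labelled
forest for its output $A$. If $E$ has a negative cycle then by
Lemma~\ref{lem:safe} it lies in $A$, and so $R(A)>0$. Otherwise some potential has
no negative slack on $E$. As $|E|<2^J$, it is $(2^J-1,0)$-tight. Then
Lemmas~\ref{lem:balance} and~\ref{lem:forest} give $R(A)=0$. So $E$ has a negative
cycle iff $R(A)>0$.

While $R(A)=0$, the potential of the forest has zero slack on $A$, and every
cycle of $A$ has weight zero. By Lemma~\ref{lem:safe} every zero weight cycle of
$E$ lies in $A$. Hence $Z$ is the set of edges on cycles of $A$, which a marker
with zero weights maintains.

We remove the assumption on the number of edges by rebuilding. Start with $J=1$.
When $2^J-1$ edges have been received, keep only a lightest edge from each class
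of parallel edges. This affects neither the existence of a negative cycle nor,
in its absence, the set $Z$. If $k\le N^2$ edges remain, take the least $J$ with
$2^J\ge2k+2$ and insert them into a new sieve. At least $2^{J-1}$ new edges come
before the next rebuilding, and always $2^J=\cO(m)$. So Lemma~\ref{lem:time}
gives total time $mN^{1+o(1)}$.

For the last claim, replace the sieve by $h=\lceil\log_2(2NW)\rceil$ filters in
series, and always choose $2^J\ge N$. The series is $M$-safe. We have
$\sigma(E)\le W$. If there is no negative cycle, Corollary~\ref{cor:series} with
$t=0$ gives $R(A)\le NW/2^h<1$. Since $R(A)$ is an integer it is zero, and the
rest of the proof is unchanged.
\hfill$\Box$
\end{proof}

Each level of the recursion enlarges the bound on weights and tolerances by a
factor polynomial in $N$. A scale never exceeds $2\max\{\xi,R(E)\}$, since the
second marker can stop only if some $\rho(e)<-\eta$. So for integer input all
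stored weights are integers with $\cO(\log^2N)$ more bits than the input weights,
and the first algorithm is strongly polynomial in the usual sense.

\section{Incremental UTVPI Satisfaction and Implication}

It remains to apply the parity test of Lemma~\ref{lem:lm} to the set $Z$. For
this we read the last bit of each constant.

\begin{theorem}\label{thm:utvpi}
Let $m\ge1$ UTVPI constraints on $n$ variables, with arbitrary integer constants,
be added one at a time. Satisfiability in $\mathbb{Z}$ and in $\mathbb{Q}$ can be
decided after every addition, deterministically, in $mn^{1+o(1)}$ total time. If
the constants have absolute value at most a given $W\ge1$, total time
$(m+n)n^{o(1)}\log(2W)$ also suffices.
\end{theorem}

\begin{proof}
Apply Theorem~\ref{thm:graph} to $G_\phi$, which has $2n$ vertices and at most
$2m$ edges. By Lemma~\ref{lem:lm} this decides satisfiability in $\mathbb{Q}$.
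Suppose that there is no negative cycle, and let $b$ be the maintained potential.
Two vertices are on a common closed walk of weight zero iff they are in the same
connected component of $Z$. Every walk from $u$ to $-u$ in $Z$ has weight
$b(-u)-b(u)$. So $\phi$ is unsatisfiable in $\mathbb{Z}$ iff this number is odd for
some $u$ in the same component as $-u$.

The potential $b$ comes from a labelled forest of input edges, so we can maintain
its parities along with it. When two components of $Z$ are united we test the
vertices of the smaller one. This takes $\cO(n\log n)$ time in all between two
rebuildings.
\hfill$\Box$
\end{proof}

Over the integers, $\phi$ implies $ax+by\le d$ iff $\phi$ together with
$-ax-by\le-d-1$ is unsatisfiable. We run one further copy of the algorithm for
each constraint to be checked, and add its negation first.

\begin{corollary}
Under $m$ additions, satisfiability and the implication of $p$ given UTVPI
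constraints over $\mathbb{Z}$ can be checked in $(p+1)mn^{1+o(1)}$ total time.
\end{corollary}

This improves on the $\cO(m(m+n\log n+p))$ total time of~\cite{SS} when
$p+1\le m/n^{1+\epsilon}$ for a fixed $\epsilon>0$.

\section{Conclusion}

We have shown that satisfiability of difference and UTVPI constraints can be
maintained under additions in $n^{1+o(1)}$ amortized time, independently of the
constants. Up to the subpolynomial factor, the $\cO(nm)$ time that Lahiri and
Musuvathi need for one check is enough to check every prefix of the input online.

The result is asymptotic. The factor inherited from Theorem~\ref{thm:solver} is
large, and we have not implemented the algorithm. That factor enters only through
Lemma~\ref{lem:marker}, so a marker with polylogarithmic amortized time would give
total time $mn\log^{\cO(1)}n$. We leave open whether our bound can be reached in
linear space, and whether a strongly polynomial algorithm can achieve amortized
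time $n^{1-\epsilon}$, which would also improve the case $m=\cO(n)$.

\end{document}
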